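\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{dsfont}
\usepackage{theorem}

\theorembodyfont{\normalfont}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\db}{\mathrm{DB}}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\one}{\mathds{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Rt}{\tilde{\mathbf{R}}}
\newcommand{\up}[1]{\lceil #1 \rceil}
\newcommand{\down}[1]{\lfloor #1 \rfloor}
\newenvironment{pf}{\par\noindent Proof:\ }{\hfill\mbox{Q.E.D.}\par\medskip}

\title{An Iteration-Free Proof of Sato's Theorem on\\
Linear Algebraic Datalog Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of Sato's theorem on evaluating
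linear Datalog programs, with binary predicates and chain-shaped clauses,
by matrix equations. Each layer of such a program yields a non-linear
system $\X={\min}_1(F[\X])$ and a linear system $\X=\epsilon F[\X]$, where
the positive scaling factors $\epsilon$ satisfy $\epsilon F[\one]\le\one$.
The theorem says that thresholding the least non-negative solution of the
linear system gives both the least non-negative solution of the non-linear
system and the relations of that layer in the least Herbrand model. We
observe that the matrices of the least model satisfy the inequality
$\epsilon F[\X]\le\X$, and obtain the whole theorem by taking one infimum
and rounding it up. No sequence of approximations, induction, continuity
argument or cited fixed point theorem is needed.
\end{abstract}

\section{Introduction}
\label{Introduction}

The least Herbrand model of a logic program has two classical descriptions
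\cite{vEK76}. It is the limit of bottom-up evaluation, and it is the model
contained in every model. In this paper, we use the second description to
justify the linear algebraic evaluation method of Sato \cite{Sato17}, which
was originally justified through the first.

Sato considers a class $\mathcal{C}_{lin}$ of linear Datalog programs with
binary predicates and chain-shaped clauses. He translates each layer of a
program into a system $\mbf{E}_q$ of matrix equations whose right hand
sides are truncated at $1$. Replacing the truncation by multiplication with
small positive numbers gives a linear system $\tilde{\mbf{E}}_q$. His main
theorem \cite[Theorem 2]{Sato17} states that the positive entries of the
least solution of $\tilde{\mbf{E}}_q$ mark the least solution of
$\mbf{E}_q$, and that the latter encodes the least Herbrand model.
Solutions are understood to be non-negative.

The original argument attaches a sequence of matrices to each system. It
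shows that each sequence converges to a least solution, that the two have
the same positive entries at every stage, and that this agreement survives
in the limit. It is carried out for transitive closure, while for the
general case three lemmas and the theorem are stated without proofs.

Our proof dispenses with both sequences. The condition on the scaling
factors says that the all-ones matrices satisfy $\tilde{\mbf{E}}_q$ with
``$=$'' weakened to ``$\ge$''. The same is then true of any 0-1 matrices
closed under the clauses: at a true atom the right hand side is at most
$1$, and at a false atom it is $0$ because no clause applies. So the
infimum of the non-negative solutions of these inequalities vanishes
outside the least model. On the other hand the infimum solves
$\tilde{\mbf{E}}_q$, so its positive entries form a model. The theorem is
Sato's and the order-theoretic ideas are classical. Our contribution is
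this direct proof, which uses nothing about the least model except that it
is a model and is least.

After fixing notation in Section~\ref{Preliminaries}, we recall the
translation in Section~\ref{Datalog} and prove the theorem in
Section~\ref{Evaluation}. Section~\ref{Generalization}, on which that proof
does not depend, treats arbitrary definite Datalog programs whose equations
have a non-negative solution. Section~\ref{Related} compares the proof with
earlier ones, and Section~\ref{Conclusion} concludes.

\section{Preliminaries}
\label{Preliminaries}

Programs are finite sets of definite clauses without function symbols, over
the constants $e_1,\ldots,e_N$. A set $I$ of ground atoms is a
\emph{model} of a program $\db$ if it contains the head of every ground
instance of a clause in $\db$ whose body atoms all lie in $I$. The
\emph{least Herbrand model} $\mbf{M}_{\db}$ is the intersection of all
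models, and is itself a model.

We write $\X=(\X_1,\ldots,\X_M)$ for a tuple of real $N\times N$ matrices.
The symbols $\zero$ and $\one$ denote a matrix or tuple filled with zeros
and with ones respectively. The ordering $\le$, infima, the ceiling
$\up{\X}$, the floor $\down{\X}$ and ${\min}_1(\X)=\min(\X,\one)$ are all
taken entry by entry. For $\zero\le\X\le\one$, the tuple $\up{\X}$ has $1$
where $\X$ is positive and $0$ elsewhere. Thus \emph{thresholding at $0$ is
rounding up}. Finally $\|\mbf{A}\|_\infty$ is the largest absolute row sum
of $\mbf{A}$.

The \emph{least solution} of a system always means the least among its
non-negative real solutions.\footnote{This restriction is tacit in the
statement in \cite{Sato17}, and it is necessary. For $N=2$ and $\R_1=\one$,
the matrix $\R_2=-\one$ solves (\ref{eq:trcl}) below. Nothing is lost for
the linear system: its real solutions form an affine space, which has a
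least element only if it is a single point.}

\section{Datalog programs as non-linear matrix equations}
\label{Datalog}

As a running example we take the transitive closure program $\db_1$, which
consists of ground unit clauses for $r_1$ together with
\[
r_2(x,z)\leftarrow r_1(x,z),\qquad
r_2(x,z)\leftarrow r_1(x,y)\wedge r_2(y,z).
\]
If $\R_1$ is the adjacency matrix of $r_1$, these two clauses become
\begin{equation}
\R_2={\min}_1(\R_1+\R_1\R_2). \label{eq:trcl}
\end{equation}

We now recall the general translation from \cite[Section 5]{Sato17}. A
program $\db\in\mathcal{C}_{lin}$ has the following properties, and we use
no others.
\begin{itemize}
\item All predicates are binary. Each non-unit clause is a \emph{chain}:
for some distinct variables $x_0,\ldots,x_n$, the head has arguments
$x_0,x_n$ and the $t$-th of the $n$ body atoms has arguments $x_{t-1},x_t$,
each pair in either order.
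\item $\db$ is partitioned into \emph{layers} $\db'_1,\ldots,\db'_L$,
namely the strongly connected components of predicate dependency in
ascending order. The head predicates of a layer do not occur in earlier
layers.
\item $\db$ is \emph{linear}: in each clause, at most one body atom has a
head predicate of that clause's layer. If there is one, we call the clause
\emph{recursive}.
\end{itemize}

Fix a layer $\db'_i$ with head predicates $r_1,\ldots,r_M$, and put
$\db'_{\le i}=\db'_1\cup\cdots\cup\db'_i$. Let $J$ be the least Herbrand
model of the earlier layers ($J=\emptyset$ if $i=1$), which is assumed to
be known. It contains no \emph{layer atom}, i.e., no atom
$a=r_h(e_k,e_l)$ with $1\le h\le M$. We index the entries of a tuple $\X$
by layer atoms, writing $\X(a)=(\X_h)_{kl}$, and let $\X\ge\zero$ stand for
the interpretation
\[
I(\X)=J\cup\{\,a \mid \X(a)>0\,\}.
\]

Let $\mbf{A}_h$ be the adjacency matrix of the pairs $(k,l)$ such that
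$r_h(e_k,e_l)$ is the head of a ground instance of a non-recursive clause
whose body, possibly empty, is true in $J$. A recursive clause $c$ for
$r_h$, read along its chain, has the form
\[
r_h(x,y)\leftarrow B(x,u)\wedge s\wedge C(v,y),
\qquad s=r_{j(c)}(u,v)\ \text{ or }\ s=r_{j(c)}(v,u).
\]
Let $\mbf{B}_c$ and $\mbf{C}_c$ be the adjacency matrices of the relations
that the conjunctions $B$ and $C$ define in $J$, with their inner variables
existentially quantified. An empty conjunction gives the identity matrix.
Put
\begin{equation}
F_h[\X]=\mbf{A}_h+\sum_c \mbf{B}_c\,\X_{j(c)}^{\circ}\,\mbf{C}_c
\qquad(1\le h\le M), \label{eq:F}
\end{equation}
where $c$ ranges over the recursive clauses for $r_h$, and
$\X_{j(c)}^{\circ}$ is $\X_{j(c)}$ for the first form of $s$ and its
transpose for the second. With $F=(F_1,\ldots,F_M)$, the non-linear system
$\mbf{E}_q(\db'_i)$ is
\begin{equation}
\X=T(\X),\qquad\text{where}\quad T(\X)={\min}_1(F[\X]). \label{eq:T}
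\end{equation}
The coefficients of $F$ are non-negative integers.\footnote{Everything below
remains valid if the ones in $\mbf{A}_h,\mbf{B}_c,\mbf{C}_c$ are replaced
by any positive integers, as happens when these matrices are computed as
untruncated sums and products.} Hence $F$ and $T$ are monotone, and for a
0-1 tuple $\Z$, the tuple $T(\Z)$ is the 0-1 tuple marking the positive
entries of $F[\Z]$. The next lemma records what the translation means.

\begin{lemma}\label{lemma:meaning}\mbox{}\\
For $\X\ge\zero$, we have $F[\X](a)>0$ if and only if $a$ is the head of a
ground instance of a clause in $\db'_i$ whose body is true in $I(\X)$. In
particular, for a 0-1 tuple $\Z$, the set $I(\Z)$ is a model of
$\db'_{\le i}$ if and only if $T(\Z)\le\Z$.
\end{lemma}
\begin{pf}
For $a=r_h(e_k,e_l)$,
\[
F[\X](a)=(\mbf{A}_h)_{kl}
 +\sum_{c,m,n}(\mbf{B}_c)_{km}(\X_{j(c)}^{\circ})_{mn}(\mbf{C}_c)_{nl}.
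\]
This is positive exactly when all factors of some term are positive. Since
$B$ and $C$ share no variable, that happens exactly when there is a ground
instance as stated. Consequently $T(\Z)\le\Z$ says that $I(\Z)$ is a model
of $\db'_i$. It is always a model of the earlier layers, because $J$ is one
and they mention no layer atom.
\end{pf}

\section{Evaluation with linear matrix inequalities}
\label{Evaluation}

Choose numbers $\epsilon_1,\ldots,\epsilon_M$ such that
\begin{equation}
\epsilon_h>0\quad\text{and}\quad \epsilon_hF_h[\one]\le\one
\qquad(1\le h\le M). \label{eq:eps}
\end{equation}
The linear system $\tilde{\mbf{E}}_q(\db'_i)$ is
\begin{equation}
\X=G(\X),\qquad\text{where}\quad
G(\X)=(\epsilon_1F_1[\X],\ldots,\epsilon_MF_M[\X]). \label{eq:G}
\end{equation}
The map $G$ is monotone, preserves non-negativity, and satisfies
$G(\one)\le\one$. Rounding up turns it into $T$.

\begin{lemma}\label{lemma:round}\mbox{}\\
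Assume (\ref{eq:eps}). If $\zero\le\X\le\one$, then
$\up{G(\X)}=T(\up{\X})$.
\end{lemma}
\begin{pf}
As $\zero\le G(\X)\le G(\one)\le\one$, the two sides are the 0-1 tuples
marking the positive entries of $F[\X]$ and of $F[\up{\X}]$. These agree by
Lemma~\ref{lemma:meaning}, since $I(\X)=I(\up{\X})$.
\end{pf}

\begin{theorem}\label{theorem:main}
(Sato \cite[Theorem 2]{Sato17})\\
Let $\db'_i$ be a layer of a program in $\mathcal{C}_{lin}$, and assume
(\ref{eq:eps}). Then $\tilde{\mbf{E}}_q(\db'_i)$ has a least non-negative
solution $\Rt^*$, and $\Rt^*\le\one$. The thresholded tuple
$\R^*=\up{\Rt^*}$ is the least non-negative solution of
$\mbf{E}_q(\db'_i)$. It encodes $r_1,\ldots,r_M$ in the least Herbrand
model, that is, $I(\R^*)=\mbf{M}_{\db'_{\le i}}$.
\end{theorem}
\begin{pf}
Define
\[
S=\{\,\X\ge\zero \mid G(\X)\le\X\,\},\qquad \Rt^*=\inf S.
\]
Since $\one\in S$, the infimum exists and $\zero\le\Rt^*\le\one$. For every
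$\X\in S$ we have $G(\Rt^*)\le G(\X)\le\X$, so $G(\Rt^*)\le\Rt^*$. Applying
$G$ to this shows that $G(\Rt^*)\in S$, so also $\Rt^*\le G(\Rt^*)$. Thus
$\Rt^*$ solves (\ref{eq:G}). It is the least solution because $S$ contains
all non-negative solutions.

Rounding up $\Rt^*=G(\Rt^*)$ gives $\R^*=T(\R^*)$ by
Lemma~\ref{lemma:round}. So $\R^*$ solves (\ref{eq:T}), and $I(\R^*)$ is a
model of $\db'_{\le i}$ by Lemma~\ref{lemma:meaning}. Moreover, for any 0-1
tuple $\Z$, Lemma~\ref{lemma:round} gives $G(\Z)\le\up{G(\Z)}=T(\Z)$, and
therefore
\begin{equation}
T(\Z)\le\Z
\;\Longrightarrow\; \Z\in S
\;\Longrightarrow\; \Rt^*\le\Z
\;\Longrightarrow\; \R^*\le\Z. \label{eq:key}
\end{equation}
Both minimality claims are instances of (\ref{eq:key}).

Let $\Y\ge\zero$ solve (\ref{eq:T}). Then $\Y\le\one$, so $\Z=\down{\Y}$ is
a 0-1 tuple. The integer tuple $T(\Z)$ is at most $T(\Y)=\Y$, hence at most
$\Z$. So $\R^*\le\Z\le\Y$.

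Let $\Z$ mark the layer atoms in $K=\mbf{M}_{\db'_{\le i}}$. As $K$ is a
model of the earlier layers, it contains $J$ and hence $I(\Z)$. As it is a
model of $\db'_i$, the first part of Lemma~\ref{lemma:meaning} gives
$T(\Z)\le\Z$. So the model $I(\R^*)$ is contained in $I(\Z)\subseteq K$,
and must equal $K$.
\end{pf}

The set $I(\R^*)$ is the $J$ of the next layer, so applying the theorem for
$i=1,\ldots,L$ yields $\mbf{M}_{\db}$. For the running example we recover
Theorem 1 and Proposition 1 of \cite{Sato17}.

\begin{proposition}\label{prop:trcl}\mbox{}\\
Let $\R_1$ be an adjacency matrix and
$0<\epsilon\le 1/(1+\|\R_1\|_\infty)$. Then
$(\mbf{I}-\epsilon\R_1)^{-1}\epsilon\R_1$ is the only solution of
$\X=\epsilon(\R_1+\R_1\X)$. Thresholding it at $0$ gives the least
non-negative solution of (\ref{eq:trcl}), which encodes the transitive
closure $r_2$ in $\mbf{M}_{\db_1}$.
\end{proposition}
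\begin{pf}
The matrix $\mbf{I}-\epsilon\R_1$ is invertible because
$\|\epsilon\R_1\|_\infty<1$. Theorem~\ref{theorem:main} applies to the
layer of $r_2$ because $\R_1+\R_1\one\le(1+\|\R_1\|_\infty)\one$.
\end{pf}

To see the proof in numbers, let $N=3$ and let $r_1$ hold of $(e_1,e_2)$,
$(e_2,e_3)$ and $(e_3,e_2)$. Take $\epsilon=1/2$ and let $\Z$ encode the
transitive closure. Then
\[
\Rt^*=\begin{pmatrix}0&2/3&1/3\\0&1/3&2/3\\0&2/3&1/3\end{pmatrix}
\;\le\;
G(\Z)=\begin{pmatrix}0&1&1/2\\0&1/2&1\\0&1&1/2\end{pmatrix}
\;\le\;
\Z=\begin{pmatrix}0&1&1\\0&1&1\\0&1&1\end{pmatrix}.
\]
Although $\Z$ does not solve the linear equation, it belongs to $S$, and
this alone forces the first column of $\Rt^*$ to vanish.

\section{Generalization}
\label{Generalization}

Linearity served only to give $F$ the matrix form (\ref{eq:F}), and a small
change in the proof also removes the bound $\one$. Let $\db$ be any
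definite Datalog program, with predicates of any arity. Give each ground
instance $c$ of a clause a weight $w_c>0$. For a non-negative real vector
$\X$ indexed by the ground atoms, put
\begin{equation}
G(\X)(a)=\sum_{c\,=\,(a\leftarrow b_1\wedge\cdots\wedge b_k)}
 w_c\,\X(b_1)\cdots\X(b_k), \label{eq:poly}
\end{equation}
where an empty product is $1$. The following statement is known in
substance from semiring semantics \cite{GKT07}. We include it because the
same method proves it.

\begin{theorem}\label{theorem:gen}\mbox{}\\
Let $G$ be given by (\ref{eq:poly}), and suppose $G(\X)\le\X$ for some
$\X\ge\zero$. Then $\X=G(\X)$ has a least non-negative solution $\X^*$, and
$\{\,a\mid\X^*(a)>0\,\}=\mbf{M}_{\db}$.
\end{theorem}
\begin{pf}
The set $S=\{\X\ge\zero\mid G(\X)\le\X\}$ is non-empty and $G$ is a
monotone self-map of the non-negative vectors. As in the first paragraph of
the proof of Theorem~\ref{theorem:main}, $\X^*=\inf S$ is the least
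solution. Its positive entries form a model, since
$\X^*(a)\ge w_c\X^*(b_1)\cdots\X^*(b_k)$ for each ground clause $c$ with
head $a$.

Let $\Y$ agree with $\X^*$ on $\mbf{M}_{\db}$ and be $0$ elsewhere. If
$a\in\mbf{M}_{\db}$, then $G(\Y)(a)\le G(\X^*)(a)=\Y(a)$. Otherwise every
ground clause with head $a$ has a body atom outside $\mbf{M}_{\db}$, so
$G(\Y)(a)=0$. Hence $\Y\in S$, and $\X^*\le\Y$ vanishes outside
$\mbf{M}_{\db}$.
\end{pf}

An example is the quadratic equation $\X=\epsilon(\R_1+\X\X)$ discussed in
\cite[Section 8]{Sato17}. It arises from the unit clauses $r_2(e_k,e_l)$
with $(\R_1)_{kl}=1$ and the clause
$r_2(x,z)\leftarrow r_2(x,y)\wedge r_2(y,z)$, with all weights $\epsilon$.
For $0<\epsilon\le1/(\|\R_1\|_\infty+N)$ we have $\one\in S$, so
thresholding the least solution gives the transitive closure.

\section{Related work and discussion}
\label{Related}

The closest work is Sato's own proof \cite{Sato17}. For transitive closure
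it uses one induction to bound the linear iterates, a second to show that
their limit is least, and a third to match their positive entries with the
Boolean iterates. It also needs monotone convergence, a passage to the
limit in the equation, and the fact that the Boolean iterates reach the
least model. His Lemmas 3--5 state the corresponding facts for
$\mathcal{C}_{lin}$. We neither use nor reprove those lemmas. Our two
lemmas concern a single application of $F$, and all we need from analysis
is that a non-empty set of non-negative reals has an infimum.

The theorem can also be derived from more general theories. Green,
Karvounarakis and Tannen \cite{GKT07} interpret Datalog over
$\omega$-continuous semirings, and thresholding is a continuous
homomorphism from $[0,\infty]$ to the Boolean semiring. The work then lies
in showing that such homomorphisms preserve least solutions. Naaf
\cite[Lemma 8]{Naaf21} gives a compact proof of this kind, in the setting
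of absorptive semirings. It rests on Kleene's fixed point theorem,
continuity of the operators and of the homomorphism, and an induction
comparing two sequences of iterates, so it has the same structure as Sato's
argument. Alternatively, under (\ref{eq:eps}) one may read $\Rt^*$ as the
hitting probabilities of a Markov chain \cite[Section 1.3]{Norris97}. That
route expands the solution as an infinite sum over paths, and the paths
must then be matched with derivations. The proof in
Section~\ref{Evaluation} needs none of these steps.

The individual ideas we use have earlier sources. The infimum argument is
that of Knaster and Tarski \cite{Tarski55}, which we have written out in
full. Esparza, Gaiser and Kiefer \cite[Section 2]{EGK10} use their theorem
to bound the least solution of a probabilistic polynomial system by $\one$.
We apply the same comparison with the least model in place of $\one$. That
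the zero entries of $F[\X]$ depend only on those of $\X$ is a standard
remark, found for example in \cite[Appendix B]{SEY13}. Deducing
$\R^*=T(\R^*)$ and (\ref{eq:key}) from Lemma~\ref{lemma:round} is the
calculation behind fixed point transfer, or fusion \cite{CC79,MPC95}, here
for the Galois connection $\up{x}\le z\Leftrightarrow x\le z$ between
$[0,1]$ and $\{0,1\}$. Rounding a fractional solution down to a model is
familiar from the linear programming treatment of Horn clauses \cite{CH99}.
We claim no new fixed point principle, but we know of no earlier proof of
Sato's theorem along these lines.

Like the original theorem, our statements concern exact real arithmetic.
They do not address the cost of solving the equations, or the problem of
telling a very small positive entry from zero in floating point
computation.

\section{Conclusion}
\label{Conclusion}

We gave a self-contained proof of Sato's theorem for every layer of every
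program in $\mathcal{C}_{lin}$ and all scaling factors satisfying
(\ref{eq:eps}), including the existence of the least non-negative
solutions. Both solutions are read off from the one set
$S=\{\X\ge\zero\mid G(\X)\le\X\}$. Its least point solves the linear
system. Rounding that point up gives its least 0-1 point, which solves the
non-linear system and encodes the least Herbrand model.

\end{document}
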